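# A short proof of strong convergence of a proximal point algorithm for demimetric mappings in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aremu, Izuchukwu, Ugwunnadi and Mewomo proposed an anchored proximal point algorithm for finitely many proper convex lower semicontinuous functions and finitely many demimetric mappings in a complete CAT(0) space. Their theorem asserts strong convergence when a common solution exists, the relaxed mappings are Δ-demiclosed, and the parameters satisfy standard conditions. We give a short proof under the same hypotheses and identify the limit as the solution nearest to the anchor. The proof needs no preliminary bound on the iterates, no division into monotone and non-monotone cases, and none of the lemmas of Xu, Maingé or Saejung and Yotkaew on real sequences.

**Keywords:** demimetric mapping, proximal point algorithm, Halpern iteration, CAT(0) space

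**MSC:** 47H09, 47J25, 90C25

## 1 Introduction

Consider a subset $D$ of a metric space $(X,d)$ and a mapping $T:D\to X$ whose fixed point set $F(T)$ is nonempty. One calls $T$

(i) *quasi-nonexpansive* if $d(Tx,p)\le d(x,p)$ for all $x\in D$ and $p\in F(T)$;

(ii) *$k$-demimetric*, where $k<1$, if
$$d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx)\quad\text{for all }x\in D,\ p\in F(T).\tag{1.1}$$

The second class is due to Takahashi [2]. Aremu *et al.* [1] carried it over to CAT(0) spaces in the form $\langle\overrightarrow{xp},\overrightarrow{xTx}\rangle\ge\frac{1-k}{2}d^2(x,Tx)$. This is the same as (1.1), since the quasilinearization of Berg and Nikolaev [3] satisfies $2\langle\overrightarrow{xp},\overrightarrow{xTx}\rangle=d^2(x,p)+d^2(x,Tx)-d^2(Tx,p)$ by definition.

Suppose that $X$ is a complete CAT(0) space and $h:X\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. For $s>0$ and $x\in X$, the function $h+\frac1{2s}d^2(\cdot,x)$ has a unique minimizer $J_{sh}x$ (Jost [4]). When $h$ is the indicator function of a nonempty closed convex set $C$, the resolvent $J_{sh}$ is the metric projection $P_C$.

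Bačák [5] proved Δ-convergence of the proximal point algorithm, which iterates resolvents. Lerkchaiyaphum and Phuengrattana [6] obtained Δ-convergence for a scheme involving finitely many functions and nonexpansive mappings. Aremu *et al.* allowed demimetric mappings and added an anchor $u$ in the manner of Halpern [7]. Their main result is the following.

**Theorem 1.1** ([1, Theorem 3.6]). *Let $X$ be a complete CAT(0) space, $D\subset X$ nonempty, closed and convex, and $\lambda\in(0,1)$. For $i=1,\dots,N$, let $h_i:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $T_i:D\to D$ be $k_i$-demimetric with $k_i\le\lambda$. Assume that each mapping $T_{i\lambda}x=\lambda x\oplus(1-\lambda)T_ix$ is Δ-demiclosed and that*
$$\Gamma=\bigcap_{i=1}^N\big(\operatorname{argmin}h_i\cap F(T_i)\big)\neq\emptyset .$$
*Given $x_1,u\in X$, define*
$$\begin{cases}
v_n=(1-t_n)x_n\oplus t_nu,\\
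y_n=J_{r_nh_1}\circ\cdots\circ J_{r_nh_N}v_n,\\
z_n=P_D\big(\beta_n^{(0)}v_n\oplus\beta_n^{(1)}y_n\oplus\cdots\oplus\beta_n^{(N)}y_n\big),\\
w_n=\gamma_n^{(0)}z_n\oplus\gamma_n^{(1)}T_{1\lambda}z_n\oplus\cdots\oplus\gamma_n^{(N)}T_{N\lambda}z_n,\\
x_{n+1}=\alpha_nv_n\oplus(1-\alpha_n)w_n,
\end{cases}\tag{1.2}$$
*where*

*C1: $0<a\le\alpha_n,\beta_n^{(i)},\gamma_n^{(i)}\le b<1$ and $\sum_{i=0}^N\beta_n^{(i)}=\sum_{i=0}^N\gamma_n^{(i)}=1$;*

*C2: $t_n\in[0,1]$, $t_n\to0$ and $\sum_n t_n=\infty$;*

*C3: $r_n\ge r>0$.*

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

(In [1] the weight $\gamma_n^{(2)}$ of $T_{2\lambda}z_n$ is misprinted as $\gamma_n^{(1)}$.)

The proof in [1] first bounds the iterates and then distinguishes two cases, according to whether their distance to a solution is monotone. It uses the resolvent identity and the lemmas of Xu [8] and Maingé [9]. One of its steps needs further justification: inequality (3.26) there is asserted for the whole sequence, although the point $z$ in it is only known to be the Δ-limit of a subsequence.

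The shortest earlier route known to us is the one Khatibzadeh and Mohebbi [10, Theorem 2.3] use for strongly quasi-nonexpansive sequences of mappings. After their hypotheses have been checked for the scheme at hand, that route has three further stages:

1. Bound the iterates.
2. Analyse each subsequence along which the distance to $P_\Gamma u$ is asymptotically nondecreasing over one step.
3. Apply a lemma of Saejung and Yotkaew [11], whose proof contains the two cases.

The same lemma remains a basic tool in recent work [12, Lemma 2.2].

We replace all three stages by one observation. With $p=P_\Gamma u$ and $\varepsilon>0$, we would like to have
$$d^2(x_{n+1},p)\le(1-t_n)d^2(x_n,p)+t_n\varepsilon .$$
If this fails, then $v_n$ lies in a fixed closed ball about $u$ that misses $\Gamma$, and the step from $v_n$ to $x_{n+1}$ lowers $d^2(\cdot,p)$ by less than $t_nd^2(u,p)$. Infinitely many failures would produce a solution in that ball. So the inequality holds for all large $n$, and iterating it proves the theorem. The same argument gives the theorem of [10] (Corollary 3.4). Beyond the basic geometry of CAT(0) spaces and the existence of resolvents, the only result we quote is the Δ-compactness of bounded sequences.

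Several ingredients come from earlier work. The choice of $p$ and the estimate (3.4) are standard; compare [10, (2.4)]. Recognizing minimizers through function values follows [5] and [10, Lemma 3.11]. Lemma 3.2 is in the spirit of the quasi-shrinking mappings of Yamada and Ogura [13]. Indices at which a decrease is dominated by a vanishing perturbation also appear in [9] and [14, Lemma 3.1].

Closest to our observation is a Hilbert space device that avoids the two cases by moving the residual, divided by $t_n$, into the error term of Xu's lemma. We attribute it from memory to Wang, Wang and Xu [15]. There one bounds the iterates and follows a subsequence realizing the upper limit of the error term. Here the failed inequality supplies both the subsequence and its bound.

## 2 Preliminaries

Throughout, $X$ is a complete CAT(0) space; see [16] for background. Any $x,y\in X$ are joined by a unique geodesic segment $[x,y]$. For $t\in[0,1]$, its point at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. The CAT(0) condition says that, for every $p\in X$,
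$$d^2\big((1-t)x\oplus ty,\,p\big)\le(1-t)d^2(x,p)+t\,d^2(y,p)-t(1-t)d^2(x,y).\tag{2.1}$$
In particular, $d^2(\cdot,p)$ is convex, and so are closed balls.

A combination $\gamma_0q_0\oplus\cdots\oplus\gamma_Nq_N$ with positive weights of sum $1$ is formed by $N$ successive merges. A merge replaces two points $x,y$ of weights $A,B$ by the point $\frac A{A+B}x\oplus\frac B{A+B}y$ of weight $A+B$. The result may depend on the order of the merges, which [1] leaves unspecified. Our proof works for every order.

A bounded sequence $\{q_n\}$ *Δ-converges* to $z$ if, for each subsequence $\{q_{n_j}\}$, the point $z$ is the unique minimizer of $\limsup_j d(\cdot,q_{n_j})$. If also $d(q_n,q_n')\to0$, then $\{q_n'\}$ Δ-converges to $z$, because these functions are unchanged.

**Definition 2.1.** A mapping $S:D\to D$ is *Δ-demiclosed* if $Sz=z$ whenever a sequence $\{q_n\}\subset D$ Δ-converges to $z\in D$ and $d(q_n,Sq_n)\to0$.

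**Lemma 2.2** ([17]; see also [16]). *In a complete CAT(0) space, each bounded sequence has a Δ-convergent subsequence.*

The next two lemmas are well known [16], and the third is an elementary substitute for [1, Lemma 2.7]. We prove all three.

**Lemma 2.3.** *Let $h$ be proper, convex and lower semicontinuous, $s>0$, $y=J_{sh}x$ and $h(p)<\infty$. Then*
$$d^2(x,p)-d^2(y,p)\ge d^2(x,y)+2s\big(h(y)-h(p)\big).\tag{2.2}$$
*In particular, if $C$ is closed and convex and $p\in C$, then*
$$d^2(x,p)-d^2(P_Cx,p)\ge d^2(x,P_Cx).\tag{2.3}$$

*Proof.* Compare the minimizer $y$ of $2sh+d^2(\cdot,x)$ with $(1-t)y\oplus tp$, where $0<t<1$. Convexity of $h$ and (2.1) give
$$0\le 2st\big(h(p)-h(y)\big)+t\big(d^2(x,p)-d^2(x,y)\big)-t(1-t)d^2(y,p).$$
Divide by $t$ and let $t\to0$. For (2.3), take $h$ to be the indicator function of $C$. □

**Lemma 2.4.** *If $\{q_n\}$ Δ-converges to $z$ and a closed convex set $C$ contains $q_n$ for all large $n$, then $z\in C$.*

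*Proof.* By (2.3), $d(P_Cz,q_n)\le d(z,q_n)$ for large $n$. Since $z$ is the unique minimizer of $\limsup_n d(\cdot,q_n)$, we get $P_Cz=z$. □

**Lemma 2.5.** *Let $w=\gamma_0q_0\oplus\cdots\oplus\gamma_Nq_N$ with all $\gamma_i\ge a>0$. Then, for every $p\in X$,*
$$d^2(w,p)\le\sum_{i=0}^N\gamma_id^2(q_i,p)-\frac a{2N^2}\max_j d^2(q_0,q_j).$$

*Proof.* By (2.1), merging $x$ and $y$ lowers the weighted sum of squared distances to $p$ by at least $\frac{AB}{A+B}d^2(x,y)\ge\frac a2d^2(x,y)$. Following $q_0$ and $q_j$ through the merges until they meet gives a path between them that runs along each of the $N$ segments $[x,y]$ at most once. Hence one of these segments has length at least $d(q_0,q_j)/N$. □

## 3 Main results

The demimetric property enters only through the following known lemma; compare [1, Proposition 3.4 and Lemma 3.5] and [10, Lemma 3.15]. The relaxation in it goes back to Browder and Petryshyn [18].

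**Lemma 3.1.** *Let $D$ be closed and convex, $\lambda\in(0,1)$, and let $T:D\to D$ be $k$-demimetric with $k\le\lambda$. Then $T_\lambda x=\lambda x\oplus(1-\lambda)Tx$ is quasi-nonexpansive, $F(T_\lambda)=F(T)$, and this set is closed and convex.*

*Proof.* The fixed point sets agree because $d(x,T_\lambda x)=(1-\lambda)d(x,Tx)$. For $p\in F(T)$, (2.1) and (1.1) give
$$d^2(T_\lambda x,p)\le d^2(x,p)+(1-\lambda)(k-\lambda)d^2(x,Tx)\le d^2(x,p).$$
Thus $d(x,T_\lambda x)\le2d(x,p)$ for all $p\in F(T)$, so $F(T)$ is closed. If $p,q\in F(T)$ and $x=(1-t)p\oplus tq$, then (2.1) and quasi-nonexpansiveness give
$$d^2(x,T_\lambda x)\le(1-t)d^2(p,x)+t\,d^2(q,x)-t(1-t)d^2(p,q)=0 .$$
So $F(T)$ is convex. □

The next lemma concerns only the last four lines of (1.2).

**Lemma 3.2.** *In the setting of Theorem 1.1, fix $p\in\Gamma$ and put*
$$f=d^2(\cdot,p),\qquad g_n=f(v_n)-f(x_{n+1}).$$
*Then $g_n\ge0$ for all $n$. If, along an infinite set of indices, $g_n\to0$ and $v_n$ stays in a closed ball $B$, then $B\cap\Gamma\ne\emptyset$.*

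*Proof.* Write $y_n^{N+1}=v_n$ and $y_n^i=J_{r_nh_i}y_n^{i+1}$, so that $y_n^1=y_n$. The combination in the third line of (1.2) is formed inside the segment $[v_n,y_n]$. It therefore equals $e_n=\beta_n^{(0)}v_n\oplus(1-\beta_n^{(0)})y_n$.

We estimate the decrease of $f$ along $v_n,e_n,z_n,w_n$:
$$f(v_n)-f(e_n)\ge(1-b)\sum_{i=1}^N\Big[d^2(y_n^{i+1},y_n^i)+2r\big(h_i(y_n^i)-h_i(p)\big)\Big],\tag{3.1}$$
$$f(e_n)-f(z_n)\ge d^2(e_n,z_n),\tag{3.2}$$
$$f(z_n)-f(w_n)\ge\frac a{2N^2}\max_i d^2(z_n,T_{i\lambda}z_n).\tag{3.3}$$
For (3.1), convexity gives $f(v_n)-f(e_n)\ge(1-\beta_n^{(0)})\big(f(v_n)-f(y_n)\big)$; now sum (2.2) over the $N$ resolvents and use $h_i(p)=\min h_i$. Inequality (3.2) is (2.3), since $p\in D$. Inequality (3.3) follows from Lemma 2.5, since $f(T_{i\lambda}z_n)\le f(z_n)$ by Lemma 3.1.

Every term on the right of (3.1)–(3.3) is nonnegative, and the left sides add up to $f(v_n)-f(w_n)$. By convexity and $\alpha_n\le b$,
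$$g_n\ge(1-b)\big(f(v_n)-f(w_n)\big)\ge0 .$$

Now let $n$ run through the given indices. Every term on the right of (3.1)–(3.3) then tends to $0$. Since $d(e_n,v_n)\le d(y_n,v_n)$, we obtain, for $i=1,\dots,N$,
$$d(y_n^i,v_n)\to0,\qquad d(z_n,v_n)\to0,\qquad h_i(y_n^i)\to\min h_i,\qquad d(z_n,T_{i\lambda}z_n)\to0 .$$
By Lemma 2.2, after passing to a subsequence, $v_n$ Δ-converges to some $z$. Hence so do $y_n^i$ and $z_n$. Lemma 2.4 places $z$ in $B$, in $D$, and in each closed convex set $\{h_i\le\min h_i+\eta\}$ with $\eta>0$. So $z$ minimizes every $h_i$. Finally, Δ-demiclosedness gives $z\in F(T_{i\lambda})=F(T_i)$ for each $i$. Thus $z\in B\cap\Gamma$. □

We can now prove Theorem 1.1 and name the limit.

**Theorem 3.3.** *Under the hypotheses of Theorem 1.1, the sequence $\{x_n\}$ converges strongly to $P_\Gamma u$.*

*Proof.* The sets $\operatorname{argmin}h_i$ are closed and convex, so by Lemma 3.1 the same holds for $\Gamma$. Let $p=P_\Gamma u$, and define $f$ and $g_n$ as in Lemma 3.2. Since $d^2(u,v_n)=(1-t_n)^2d^2(u,x_n)\le(1-t_n)d^2(u,x_n)$, inequality (2.1) gives
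$$f(x_{n+1})+g_n=f(v_n)\le(1-t_n)f(x_n)+t_n\big[d^2(u,p)-d^2(u,v_n)\big].\tag{3.4}$$

Fix $\varepsilon>0$. We claim that, for all but finitely many $n$,
$$f(x_{n+1})\le(1-t_n)f(x_n)+t_n\varepsilon .\tag{3.5}$$
Whenever (3.5) fails, (3.4) yields
$$0\le g_n<t_n\big[d^2(u,p)-\varepsilon-d^2(u,v_n)\big],$$
and therefore
$$d^2(u,v_n)<d^2(u,p)-\varepsilon\qquad\text{and}\qquad g_n<t_nd^2(u,p).$$
Suppose this happened infinitely often. Since $t_n\to0$, Lemma 3.2 would give $z\in\Gamma$ with $d^2(u,z)\le d^2(u,p)-\varepsilon$. This is impossible, as $p$ is the point of $\Gamma$ nearest to $u$.

So there is an $m$ such that $f(x_{n+1})-\varepsilon\le(1-t_n)\big(f(x_n)-\varepsilon\big)$ for all $n\ge m$. Iterating, and using $\sum t_n=\infty$,
$$f(x_{n+1})-\varepsilon\le f(x_m)\prod_{j=m}^n(1-t_j)\le f(x_m)\,e^{-(t_m+\cdots+t_n)}\to0 .$$
Since $\varepsilon$ was arbitrary, $d^2(x_n,p)\to0$. □

Theorem 3.3 includes the case $N=1$ and the case of demicontractive self-mappings of $D$, where $0\le k_i\le\lambda$. Its proof uses only the first line of (1.2), condition C2, the existence of $P_\Gamma u$, and the conclusion of Lemma 3.2. It therefore also gives [10, Theorem 2.3] without the lemma of [11].

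**Corollary 3.4.** *Let $C\subset X$ be closed and convex, and let $S_n:C\to C$ be quasi-nonexpansive with $\Gamma=\bigcap_nF(S_n)\neq\emptyset$. Assume that:*

*(i) if $\{q_n\}\subset C$ is bounded and $d(q_n,p)-d(S_nq_n,p)\to0$ for some $p\in\Gamma$, then $d(q_n,S_nq_n)\to0$;*

*(ii) if $\{q_j\}\subset C$ Δ-converges to $z$ and $d(q_j,S_{n_j}q_j)\to0$ for some $n_1<n_2<\cdots$, then $z\in\Gamma$.*

*Let $u,v_1\in C$, let $\{t_n\}$ satisfy C2, and put $v_{n+1}=(1-t_{n+1})S_nv_n\oplus t_{n+1}u$. Then $v_n\to P_\Gamma u$.*

*Proof.* By Lemma 3.1 with $k=0$, the set $\Gamma$ is closed and convex. Put $p=P_\Gamma u$ and $x_{n+1}=S_nv_n$, and define $g_n$ as before. Then $g_n\ge0$, and the first line of (1.2) holds for $n\ge2$.

Suppose that $g_n\to0$ and $v_n$ stays in a closed ball $B$ along an infinite set $M$ of indices. Since $0\le d(v_n,p)-d(S_nv_n,p)\le\sqrt{g_n}$, we may apply (i) with $q_n=v_n$ for $n\in M$ and $q_n=p$ otherwise. Hence $d(v_n,S_nv_n)\to0$ along $M$. Lemmas 2.2 and 2.4 and assumption (ii) now give $B\cap\Gamma\ne\emptyset$.

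The proof of Theorem 3.3 thus shows that $x_n\to p$, and $d(v_n,x_n)=t_nd(u,x_n)\to0$. □

## 4 Numerical example

In the following example the solution is not unique and the iterates can be computed exactly. Let $X=D=\mathbb R^3$ and $N=1$, and put
$$h_1(\xi,\eta,\zeta)=\tfrac12\xi^2,\qquad T_1(\xi,\eta,\zeta)=(\xi,-3\eta,\zeta).$$
Then $\Gamma$ is the $\zeta$-axis. For $x=(\xi,\eta,\zeta)$ and $p\in F(T_1)$,
$$|T_1x-p|^2-|x-p|^2=8\eta^2=\tfrac12|x-T_1x|^2 .$$
So $T_1$ is $\frac12$-demimetric but not quasi-nonexpansive. With $\lambda=\frac12$, the mapping $T_{1\lambda}$ is a reflection of $\mathbb R^3$, hence Δ-demiclosed.

Take all the weights in C1 equal to $\frac12$, and let $r_n=1$, $t_n=\frac1{n+1}$, $x_1=0$ and $u=(1,1,1)$. Then (1.2) becomes $(n+1)x_{n+1}=L(nx_n+u)$ with $L=\operatorname{diag}(\frac78,\frac12,1)$. Therefore
$$x_n=\frac1n\Big(7\big(1-(\tfrac78)^{n-1}\big),\ 1-2^{1-n},\ n-1\Big)\longrightarrow(0,0,1)=P_\Gamma u,$$
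as Theorem 3.3 predicts. The error is asymptotic to $\sqrt{51}/n$.

| $n$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $d(x_n,P_\Gamma u)$ | 1 | 0.510 | 0.0714 | 0.00714 |
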